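# Precision lower bounds for fast convergence of the affine scaling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsuchiya and Monteiro showed that stepsize control makes the affine scaling algorithm two-step superlinearly convergent, and asked for variants of order up to two. We prove that such orders require steplengths whose precision is exponential in the dimension. In our model directions and iterates are exact, and each steplength has asymptotically at most $p$ binary digits per correct digit of the objective value. First, for every linear program satisfying the standard assumptions and almost every starting point, a one-step Q-superlinear run has order at most $(1+p)^{1/\nu}$, where $\nu$ is the codimension of the optimal face. When the optimal solution is unique, this bound is attained from all nearby interior points. Second, for almost every $\nu$-dimensional box and almost every starting point, any run of order $\rho>\sqrt2$, whatever its pattern of predictor and corrector steps, has $p\ge c_\rho(\rho/\sqrt2)^{\nu/8}$, where $c_\rho>0$ depends only on $\rho$.

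*Keywords:* Interior point algorithms; Affine scaling algorithm; Linear programming; Order of convergence; Lower bounds

## 1. Introduction

The affine scaling (AS) algorithm for linear programming (LP) is due to Dikin [3] and was rediscovered in [1,14]. Its long-step version moves a fraction $\lambda_k$ of the way to the boundary. Tsuchiya and Muramatsu [12] proved convergence of the iterates and the dual estimates for every fixed fraction up to $\frac23$. Examples of failure for larger fractions appear in [4,6].

Tsuchiya and Monteiro [11] discovered that the step with $\lambda_k=\frac12$ acts as a Newton centering step. Alternating it with nearly full steps, they obtained any two-step Q-order below $\frac43$. They asked whether this order can be raised, and whether some variant reaches every order up to two. Saigal [8,9] obtained two-step order $\frac32$ and three-step quadratic convergence, that is, order $2^{1/3}$ per iteration. We know of no better published order for the ordinary AS direction, and of no published limit on what stepsize control can achieve.

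In this paper we prove such limits. We charge a rule only for the number of binary digits in the steplengths that it outputs. It may use unlimited computation and may know the optimal solution. The *relative precision* $p$ of a run is the limiting upper ratio of this number of digits to the number of correct digits of the objective value. The algorithm of [11] works with $p\le1$. We show that no rule whose relative precision is bounded by a polynomial in the dimension can guarantee an order $\rho>\sqrt2$ on all problems. For such rules, the second question of [11] has a negative answer.

The paper is organized as follows. Section 2 describes the algorithm and the model.

Section 3 treats one-step Q-superlinear convergence on an arbitrary problem whose optimal face has codimension $\nu$. From almost every starting point, order $\rho$ then requires
$$p\ge\rho^\nu-1$$
(Theorem 3.4). In particular, Q-quadratic convergence requires $p\ge2^\nu-1$. The bound is exact for problems with a unique optimal solution (Proposition 3.5). The reason behind it is that a superlinear step has a Lipschitz inverse, so each steplength can correct the iterate in only one dimension.

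Sections 4 and 5 drop the one-step assumption. Centering steps are now allowed, and they can contract all dimensions at once. We show that on almost every $\nu$-dimensional box, from almost every starting point, order $\rho>\sqrt2$ still requires
$$p\ge\frac{1-\sqrt2/\rho}{2000}\Big(\frac{\rho}{\sqrt2}\Big)^{\nu/8}$$
(Theorem 5.3). In both theorems the problem is fixed, and the exceptional null set does not depend on the rule. Section 6 contains final remarks.

Our union bounds follow the usual counting argument of metric Diophantine approximation. Lemma 4.2 borrows from one-dimensional dynamics the idea of excluding parameters by following a critical orbit [5]. The run in Proposition 3.5 stays very close to the boundary, a regime studied for other purposes in [6,7].

We use the following notation. Logarithms are to base 2, $e$ is the vector of ones, and $X=\operatorname{diag}(x)$. Subscripts by index sets denote subvectors and submatrices. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Implied constants may depend on the problem and the run, but not on the iteration. "Almost every" refers to Lebesgue measure on the affine space concerned.

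## 2. Affine scaling algorithm

Consider the problem
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$
with $A\in\mathbb R^{m\times n}$. Let $\mathcal P=\{x:Ax=b\}$ and $\mathcal P^{++}=\{x\in\mathcal P:x>0\}$. We keep the assumptions of [11].

**Assumption 1.** $A$ has rank $m$, the set $\mathcal P^{++}$ is nonempty, $c^Tx$ is not constant on $\mathcal P$, and (1) has an optimal solution.

Fix an optimal dual slack vector $\bar s$. Then $g(x)=\bar s^Tx$ is the difference between $c^Tx$ and the optimal value. Let $\nu\ge1$ be the codimension of the optimal face in $\mathcal P$. For $x>0$ put
$$M=I-X^2A^T(AX^2A^T)^{-1}A,\qquad s(x)=M^Tc,\qquad u(x)=Xs(x),\qquad d(x)=X^2s(x).$$
A *run* is a sequence with $x^0\in\mathcal P^{++}$ and
$$x^{k+1}=x^k-\alpha_kd(x^k),\qquad \lambda_k\equiv\alpha_k\max_iu_i(x^k)\in(0,1).$$
We call $\alpha_k$ the *steplength* and write
$$\omega_k=1/\alpha_k,\qquad g_k=g(x^k),\qquad a_k=\log(1/g_k).$$
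The gaps $g_k$ decrease. The run is *convergent* if $g_k\to0$, and *Q-superlinear* if $g_{k+1}/g_k\to0$. The *order* of a convergent run is $\limsup a_k^{1/k}$. If the gaps have $j$-step Q-order or R-order $\rho>1$, the order is at least $\rho^{1/j}$.

A steplength is *binary* if $\alpha=j2^l$ with integers $j,l$, where $j$ is odd and positive. Its *length* is $\beta(\alpha)=\log j+\log(1+|l|)$, which counts the digits of mantissa and exponent. Clearly
$$\sum_{\alpha\text{ binary}}2^{-\theta\beta(\alpha)}<\infty\qquad\text{for every }\theta>1. \tag{2}$$
A run is *binary* if all its steplengths are. For a convergent binary run we put
$$\beta_k=\beta(\alpha_k),\qquad S_k=\sum_{j<k}\beta_j,\qquad p=\limsup_{k\to\infty}\beta_k/a_k .$$

**Remark.** Our bounds apply to a rule stated in real arithmetic whenever its order survives rounding. For example, rounding the steplengths of Algorithm SLA of [11] to $a_k+O(1)$ significant digits changes $\lambda_k$ by $O(g_k)$. The error terms in Lemmas 5.5 and 5.6 of [11] absorb this change, and the rounded run has $p\le1$.

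The following facts are in [11, Propositions 2.3 and 2.4]; see also [10,13].

**Proposition 2.1.** *The following statements hold:*

(a) *for every $c$, the function $s(x)$ is bounded on $\{x>0\}$;*

(b) *every run has a limit $x^*$, and $\|x^k-x^*\|=O(c^Tx^k-c^Tx^*)$;*

(c) *if $\liminf\lambda_k>0$, then $c^Tx$ is constant on the smallest face containing $x^*$.*

The *partition* of an optimal solution $x^*$ consists of $N=\{i:x_i^*=0\}$ and its complement $B$. Note that $\bar s_B=0$.

**Lemma 2.2.** *The following statements hold:*

(a) *$|M_{ij}|=O(\min\{1,x_i^2/x_j^2\})$ for $x>0$;*

(b) *$d(x)=MX^2\bar s$, and the derivative of $d$ is $2MU$, where $U=\operatorname{diag}(u(x))$;*

(c) *if $(N,B)$ is the partition of an optimal solution, $x_B$ is bounded away from zero and $\|x_N\|=O(g(x))$, then $d(x)$, $u_B(x)$ and $s_B(x)$ are $O(g(x)^2)$;*

(d) *along a convergent run, $\max_iu_i(x^k)\asymp g_k$.*

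**Proof.** The matrix $M$ is bounded by Proposition 2.1(a), and $X^{-2}M$ is symmetric. This gives (a).

We have $MX^2=X^2M^T$ and $MX^2A^T=0$, so $d=MX^2\bar s$. Differentiating $d=X^2s$ in a direction $h$ gives $\dot d=2Uh+X^2\dot s$, with $\dot s\in\operatorname{Range}(A^T)$ and $A\dot d=0$. Multiplying by $M$, which is the identity on $\operatorname{Null}(A)$, proves (b).

Statement (c) follows from (a), (b) and $\bar s_B=0$. Finally, Proposition 2.1 and (c) give $u(x^k)=O(g_k)$ and
$$g_k=s(x^k)^T(x^k-x^*)=\sum_{i\in N}u_i(x^k)+O(g_k^3),$$
which proves (d). □

**Lemma 2.3.** *Let $Z\subset\mathcal P$ be a null set. For almost every $x^0$, no binary run from $x^0$ meets $Z$.*

**Proof.** The map $x\mapsto x-\alpha d(x)$ is analytic on the connected set $\mathcal P^{++}$. Since $s(x)$ minimizes $\|Xs\|$ over $c+\operatorname{Range}(A^T)$, we have $\|u(x)\|\le\|X\bar s\|$, which tends to zero as $x$ approaches an optimal solution. By Lemma 2.2, the Jacobian determinant then tends to 1. It is therefore nonzero almost everywhere, so preimages of null sets are null. There are only countably many finite sequences of binary steplengths. □

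## 3. One-step superlinear convergence for a general problem

In this section we determine the precision needed by Q-superlinear runs. We first locate the points from which a superlinear step can start. We then show that such a step has a Lipschitz inverse, and use this to measure the set of possible starting points.

Fix the partition $(N,B)$ of an optimal solution. Let $H=\{h_N:Ah=0\}$ and $\nu_*=\dim H$. Then $x_N\in H$ for all $x\in\mathcal P$, and $\nu_*\ge\nu$. For $J\subseteq N$, let $H_J$ consist of the vectors of $H$ that vanish outside $J$. A vector $r\in H$ with $r\ge0$ and support $J\neq\emptyset$ is *critical* if
$$\sum_{i\in J}h_i/r_i=|J|\,\bar s_N^Th\qquad\text{for all }h\in H_J. \tag{3}$$
Such an $r$ maximizes the strictly concave function $\sum_{i\in J}\ln h_i-|J|\bar s_N^Th$ on $H_J$. Hence there are finitely many critical vectors.

**Lemma 3.1.** *Suppose that the limit of a Q-superlinear run has partition $(N,B)$. Then the sequence $(x_N^k/g_k,\ \alpha_kg_k)$ is bounded. Each of its accumulation points has the form $(r,|J|)$, where $r$ is critical with support $J$.*

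**Proof.** Boundedness follows from Proposition 2.1(b) and Lemma 2.2(d). Take a subsequence on which the pair tends to $(r,\theta)$ and $s(x^k)\to s^*$. Then $\bar s_N^Tr=1$. Also $s_B^*=0$ and $s^*-\bar s\in\operatorname{Range}(A^T)$, so $s_N^*$ and $\bar s_N$ define the same functional on $H$.

For $i$ in the support $J$ of $r$,
$$1-\alpha_kx_i^ks_i(x^k)=x_i^{k+1}/x_i^k=O(g_{k+1}/g_k)\to0 .$$
Thus $\theta r_is_i^*=1$. Summing over $J$ gives $\theta=|J|$, and (3) follows. □

Fix $R\ge1$ and $\delta\in(0,1)$. A step from $x\in\mathcal P^{++}$ to $x^+=x-\alpha d(x)$ is *good, of type $r$*, if $r$ is critical with support $J$ and
$$e/R\le x_B\le Re,\quad g(x)\le\delta,\quad\|x_N-g(x)r\|\le\delta g(x),\quad\big|\alpha g(x)-|J|\big|\le\delta. \tag{4}$$

**Lemma 3.2.** *For every $R$ there are $\delta\in(0,1)$ and $L\ge1$ such that any two good steps $x\to x^+$ and $y\to y^+$ of the same type, with steplengths $1/\omega$ and $1/\omega'$, satisfy*
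$$\|x-y\|\le L\big(\|x^+-y^+\|+|\omega-\omega'|\big).$$

**Proof.** Assume $\omega\ge\omega'$ and put $\alpha=1/\omega$. By Lemma 2.2(c), both steps move the point by $O(\omega)$. This settles the case $\omega-\omega'>\delta\omega$, with $L=O(1/\delta)$.

Suppose now that $\omega-\omega'\le\delta\omega$. On the segment $[x,y]$ the first three conditions of (4) hold, and $\alpha g=|J|+O(\delta)$. All limits below are taken as $\delta\to0$, uniformly on such segments. Let $Q$ be the coordinate projection onto $J$. Let $\Pi:\mathbb R^N\to H_J$ send $h$ to the orthogonal projection of $h_J$ onto $H_J$ in the inner product $\sum_{i\in J}h_ih_i'/r_i^2$.

We claim that $(MQ)_{NN}\to\Pi$. Consider any accumulation point of these bounded matrices. Its columns lie in $H$ because $AM=0$, and its rows outside $J$ vanish by Lemma 2.2(a). So its range lies in $H_J$. It is the identity on $H_J$, because $M$ is the identity on $\operatorname{Null}(A)$ and $M_{NB}\to0$. Its $J\times J$ block is self-adjoint in the above inner product, because $X^{-2}M$ is symmetric. These properties characterize $\Pi$.

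By the claim, Lemma 2.2(b) and (3),
$$d_N/g^2\to\Pi\big((r_i^2\bar s_i)_{i\in N}\big)=r/|J|.$$
Hence $\alpha u_i=\alpha d_i/x_i\to1$ for $i\in J$. Moreover $\alpha u_i=O(x_i/g)\to0$ for $i\in N\setminus J$, and $\alpha u_B=O(g)\to0$. Thus $\alpha U\to Q$, and the derivative of $z\mapsto z-\alpha d(z)$ is $I-2MQ+o(1)$.

Put $h=x-y$ and $w=x^+-(y-\alpha d(y))$. Integration along the segment gives
$$w_N=(I-2\Pi)h_N+o(\|h\|),\qquad w_B=h_B+O(\|h_N\|)+o(\|h\|).$$
Since $(I-2\Pi)^2=I$, we get $\|h\|=O(\|w\|)$ for small $\delta$. Finally,
$$\|w-(x^+-y^+)\|=|1/\omega-1/\omega'|\,\|d(y)\|=O(|\omega-\omega'|).\qquad\square$$

In the rest of this section, $\delta$ is as in Lemma 3.2.

**Lemma 3.3.** *Fix $R$ and $\eta>0$. For almost every $x^0$ there is a constant $C$ such that every binary run from $x^0$ consisting of good steps satisfies*
$$a_k+a_{k+1}+\dots+a_{k+\nu_*-1}\le(1+\eta)S_k+Ck\qquad\text{for all }k\ge1. \tag{5}$$

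**Proof.** Write $q=\nu_*$ and $D=n-m$. Fix $k$, the steplengths $\alpha_0,\dots,\alpha_{k-1}$, and integers $0\le n_0\le\dots\le n_{q-1}$. Let $Y$ be the set of starting points of runs of good steps that begin with these steplengths and have $\lfloor a_{k+i}\rfloor=n_i$ for $0\le i<q$. The later steplengths are unrestricted. Put $\varrho=2^{-n_{q-1}}$.

The point $x^{k+q-1}$ lies in a bounded set, within $O(\varrho)$ of the affine space $\{x\in\mathcal P:x_N=0\}$ of dimension $D-q$. It therefore lies in one of $O(\varrho^{q-D})$ fixed sets of diameter $\varrho$. For $0\le i\le q-2$, the number $\omega_{k+i}=O(2^{-n_i})$ lies in one of $O(2^{-n_i}/\varrho)$ fixed intervals of length $\varrho$. There are at most $2^{n(k+q)}$ choices for the types of the first $k+q-1$ steps.

By Lemma 3.2, two runs that agree in all these choices start within distance $qL^{k+q}\varrho$ of each other. Hence $Y$ has outer measure at most
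$$C_1^k\,\varrho^D\,\varrho^{q-D}\prod_{i=0}^{q-2}\frac{2^{-n_i}}{\varrho}=C_1^k\,2^{-(n_0+\dots+n_{q-1})},$$
where $C_1$ depends only on the problem and $R$.

If (5) fails at $k$, then $\sum n_i\ge T\equiv(1+\eta)S_k+(C-q)k$. Choose $\theta\in(0,1)$ with $\theta(1+\eta)>1$. The sum of $2^{-\sum n_i}$ over all tuples with $\sum n_i\ge T$ is $O(2^{-\theta T})$. Now sum over $\alpha_0,\dots,\alpha_{k-1}$, using (2), and then over $k$. The starting points for which (5) can fail have outer measure at most
$$\sum_{k\ge1}\big(C_22^{-\theta C}\big)^k,$$
where $C_2$ does not depend on $C$. This tends to zero as $C\to\infty$. □

**Theorem 3.4.** *Let (1) satisfy Assumption 1. For almost every $x^0\in\mathcal P^{++}$, every Q-superlinear binary run from $x^0$ satisfies*
$$a_k+\dots+a_{k+\nu-1}\le(1+\eta)S_k+O(k)\qquad\text{for each }\eta>0. \tag{6}$$
*If its relative precision is $p$, then its order is at most $(1+p)^{1/\nu}$.*

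**Proof.** Let $Z$ be the union of the null sets of Lemma 3.3 over all partitions of optimal solutions, all integers $R\ge1$ and all rational $\eta>0$. By Lemma 2.3 we may assume that the run avoids $Z$. By Lemma 3.1, for a suitable $R$, all its steps from some index on are good. Lemma 3.3, applied from that index, gives (6), since $\nu_*\ge\nu$.

For the last claim we may assume $p<\infty$. Put $T_k=\sum_{j<k}a_j$, so that $T_k/k\to\infty$. Then (6) gives
$$T_{k+\nu}-T_k\le(1+\eta)(p+\eta)T_k+o(T_k).$$
Hence $\limsup T_{k+\nu}/T_k\le1+p$, and the bound on the order follows. □

The next result shows that the bound is exact.

**Proposition 3.5.** *Suppose that (1) has a unique optimal solution, and that $x^0\in\mathcal P^{++}$ has smaller cost than every nonoptimal vertex. For every $\rho>1$ there is a Q-superlinear binary run from $x^0$ with $a_{k+1}/a_k\to\rho$ and $p\le\rho^\nu-1$.*

**Proof.** Let $t_k=\lceil\rho^k\rceil$. Choose $\alpha_k$ with a mantissa of at most $t_k+2$ digits so that $\varepsilon_k=1-\lambda_k$ lies in $[2^{-t_k-1},2^{-t_k}]$. By Proposition 2.1(c), the limit has the cost of a vertex and is therefore optimal. Let $(N,B)$ be its partition. There is a constant $C$ such that
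$$x_i^k\le Cg_k,\qquad|x_i^{k+1}/x_i^k-1|\le Cx_i^k/g_k\qquad(i\in N).$$
Let $i_k$ maximize $u_i(x^k)$. For large $k$ we have $i_k\in N$, and $x_{i_k}^k\ge g_k/(2C)$ because $\lambda_k\ge\frac12$. Hence $\mu_k\equiv x_{i_k}^{k+1}\asymp\varepsilon_kg_k$, and $\mu_{k+1}/\mu_k\to0$.

Fix a large $k_0$. Call $j\ge k_0$ *alive* at time $k>j$ if $x_{i_j}^l\le g_l/(4C)$ whenever $j<l<k$. While $j$ stays alive, $x_{i_j}$ changes by at most a factor 2 per step. Distinct living $j$ have distinct indices $i_j$, so at most $n$ are alive at any time.

We show by induction that the living set at time $k$ is $\{k-q_k,\dots,k-1\}$ for some $q_k\le n$. If this holds at time $k$, then $x_{i_j}^k$ is within a factor $2^n$ of $\mu_j$ for each living $j$. For living $j<j'$ we then have
$$x_{i_{j'}}^k/g_k\le4^nC\mu_{j'}/\mu_j\le1/(4C),$$
provided $k_0$ is large. So only the oldest member can leave at this step, while $k$ joins. This completes the induction and shows that $q_{k+1}\ge q_k$.

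Thus $q_k$ is eventually a constant $q$, and from then on $k-q$ leaves at step $k$. Therefore $g_k\asymp\mu_{k-q}$, that is,
$$g_{k+q}\asymp\varepsilon_kg_k .$$
The ratios of successive living coordinates tend to zero. So for large $k$ these $q$ coordinates are linearly independent as functions on $H$, since in any of the finitely many minimal linear relations the largest term would dominate. Hence $q\le\dim H=\nu$.

It follows that $a_k=\rho^k/(\rho^q-1)+O(k)$. Since $\alpha_k\asymp1/g_k$, we have $\beta_k\le\rho^k+O(k)$. Thus $p\le\rho^q-1\le\rho^\nu-1$. □

## 4. Technical results for a box problem

A centering step has no Lipschitz inverse with a uniform constant, so arbitrary runs need a different argument. We work with the problem
$$\text{minimize }\sum_{i=1}^\nu x_i\quad\text{subject to }x_i+x_{\nu+i}=b_i\ \ (1\le i\le\nu),\ \ x\ge0, \tag{7}$$
where $b>0$. We identify a feasible point with its first $\nu$ coordinates. Put $\xi_i=b_i^{-2}$. The AS direction has $d_i=\psi(x_i,\xi_i)$, where
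$$\psi(z,\xi)=\frac{z^2(\xi^{-1/2}-z)^2}{z^2+(\xi^{-1/2}-z)^2}=z^2-\xi z^4+O(z^5).$$
This expansion may be differentiated in $z$ and $\xi$.

Once the steplengths are given, the coordinates evolve independently. Suppressing the index $i$, we write
$$f_k(z)=z-\alpha_k\psi(z,\xi_i),\qquad F_k=f_{k-1}\circ\dots\circ f_0,\qquad G_k=f_k'\circ F_k=F_{k+1}'/F_k' .$$
Then $x_i^k=F_k(x_i^0)$. Moreover $F_k=V_k/W_k$, where $V_0=z$, $W_0=1$ and, with $Y_k=b_iW_k-V_k$,
$$V_{k+1}=V_kW_k(V_k^2+Y_k^2)-\alpha_kV_k^2Y_k^2,\qquad W_{k+1}=W_k^2(V_k^2+Y_k^2).$$
For positive steplengths, induction gives $\deg V_k=4^k>\deg W_k$. Hence
$$P_{i,k}=\prod_{j\le k}V_jW_j\,(V_j'W_j-V_jW_j')$$
is a nonzero polynomial in $z$. Its total degree in $z$ and the steplengths is $2^{O(k)}$.

Define $e_{i,k}\ge0$ by letting $2^{-e_{i,k}}$ be the smaller of 1 and the distance from $x_i^0$ to the complex roots of $P_{i,k}$. Then $e_{i,k}$ is nondecreasing in $k$. The logarithmic derivative of a rational function is a sum of terms $\pm1/(z-\zeta)$ over its zeros and poles. Therefore, at $z=x_i^0$,
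$$\log|F_k'/F_k|\le e_{i,k}+O(k),\qquad\log|G_{k-1}'/G_{k-1}|\le e_{i,k}+O(k). \tag{8}$$

We use two facts from real algebraic geometry. In both, $\Delta\ge2$ and the number of variables is fixed.

(F1) A coordinate projection of a set defined by a fixed number of polynomial equations and inequalities of degree at most $\Delta$ is defined by sign conditions on $\Delta^{O(1)}$ polynomials of degree $\Delta^{O(1)}$. Projection does not increase dimension. See [2].

(F2) Within a fixed ball, the points at distance at most $\varrho\le1$ from the real zero set of a nonzero polynomial of degree at most $\Delta$ have volume at most $\Delta^{O(1)}\varrho$. See [15].

The next lemma says that the last $\sigma$ steplengths, however precise, can bring at most $\sigma$ coordinates unusually close to a root.

**Lemma 4.1.** *Fix $b$. For almost every $x^0$ there is a constant $C$ with the following property. For every sequence of binary steplengths and all integers $0\le\sigma<\nu$ and $k>\sigma$, at most $\sigma$ indices $i$ satisfy*
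$$e_{i,k}>2S_{k-\sigma}+Ck. \tag{9}$$

**Proof.** Fix $k$, $\sigma$, the steplengths $\alpha_0,\dots,\alpha_{k-\sigma-1}$ and a set $J$ of $\sigma+1$ indices. Regard the next $\sigma$ steplengths as a positive real variable $\tau\in\mathbb R^\sigma$. The semialgebraic set
$$\{(\tau,\zeta)\in\mathbb R^\sigma\times\mathbb C^J:\ \tau>0,\ P_{i,k}(\zeta_i;\tau)=0\text{ for all }i\in J\}$$
has finite fibres over $\tau$, so its dimension is at most $\sigma$. Its image under $(\tau,\zeta)\mapsto\operatorname{Re}\zeta$ thus has empty interior in $\mathbb R^J$. This image lies in the zero set of the product of the nonzero polynomials that define it. By (F1), that product has degree $2^{O(k)}$.

If (9) holds for all $i\in J$, then $x_J^0$ is within $\sqrt\nu\,2^{-2S_{k-\sigma}-Ck}$ of this zero set. By (F2), for large $C$, such starting points have measure at most $2^{O(k)}2^{-2S_{k-\sigma}-Ck}$. Sum over the fixed steplengths, using (2), and over $J$, $\sigma$ and $k$. The total is at most $\sum_{k\ge1}(C_12^{-C})^k$, with $C_1$ independent of $C$. This tends to zero as $C\to\infty$. □

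We next show that one exact centering step obstructs those that follow it. Fix a compact interval $\Xi\subset(0,\infty)$ for the parameter $\xi$, and a small $\delta>0$. A *window* is a sequence $(\alpha_t,\dots,\alpha_k)$ of binary steplengths such that
$$1\le k-t\le7,\qquad\omega_t\le\delta,\qquad|\omega_{j+1}/\omega_j-\tfrac12|\le\delta\quad(t\le j<k).$$
Given a window and $\xi\in\Xi$, let $z_t$ be the unique zero of $f_t'$ in $[0,\omega_t]$. Put $z_{j+1}=f_j(z_j)$ and $\Gamma(\xi)=f_k'(z_k)$.

**Lemma 4.2.** *Let $\delta$ be sufficiently small. For almost every $(\xi_1,\dots,\xi_\nu)\in\Xi^\nu$ there is $\gamma>0$ such that, for every window:*

(a) *$|\Gamma(\xi_i)|\ge\gamma\omega_k^2$ for all but at most one $i$;*

(b) *$|\Gamma(\xi_i)|\ge\gamma\omega_k^2\,2^{-2(\beta_t+\dots+\beta_k)}$ for all $i$.*

**Proof.** Here $o(1)$ refers to $\delta\to0$, and a dot denotes $d/d\xi$. By induction, $z_j=(\frac12+o(1))\omega_j$ and $f_j'(z_j)=o(1)$. Also
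$$\dot z_{j+1}=f_j'(z_j)\dot z_j+(1+o(1))\alpha_jz_j^4,\qquad f_t'(z_t)=0 .$$
Hence $\dot z_{j+1}=(\frac1{16}+o(1))\omega_j^3=(\frac12+o(1))\omega_{j+1}^3$ for $t\le j<k$. Consequently
$$\dot\Gamma=-(2+o(1))\alpha_k\dot z_k+(4+o(1))\alpha_kz_k^3=\big(-\tfrac12+o(1)\big)\omega_k^2 .$$
For small $\delta$, the set $\{\xi\in\Xi:|\Gamma(\xi)|<\gamma\omega_k^2\}$ is therefore an interval of length at most $8\gamma$. This gives (a) when the $\xi_i$ are distinct and $\gamma$ is small. Summing over all windows and using (2), we see that the parameters violating (b) have measure $O(\gamma)$. □

## 5. A lower bound for arbitrary runs

We now combine the two lemmas. Fix $b$ as in Lemma 4.2 and $x^0$ as in Lemma 4.1. Since countably many intervals $\Xi$ exhaust $(0,\infty)$, this covers almost every $b$. Consider a convergent binary run from $x^0$, and let $k_0$ be large. For a coordinate $i$ put
$$\ell_j=-\log|f_j'(x_i^j)|,\qquad\phi_k=\ell_0+\dots+\ell_{k-1}=-\log|F_k'(x_i^0)|.$$
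These numbers are finite, by Lemma 4.1 with $\sigma=0$.

The quantity $\phi_k$ measures how much the run has contracted coordinate $i$. We will see that $a_k$ cannot much exceed $\phi_k$, that only centering steps increase $\phi_k$ substantially, and that on average they can double it only once in two iterations.

Call step $j\ge k_0$ a *corrector* for $i$ if $|f_j'(x_i^j)|\le\delta$. In that case
$$|2x_i^j/\omega_j-1|\le\delta+O(g_j^2),\qquad x_i^{j+1}=\tfrac14\omega_j\big(1+O(\delta^2+g_j^2)\big).$$
Feasibility of $x^{j+1}$ forces $x_l^j\le2\omega_j$ for all $l\le\nu$. Therefore
$$g_j\asymp\omega_j\asymp g_{j+1}. \tag{10}$$
These estimates also show that, for $\delta$ small and $k_0$ large, the steplengths of two to eight consecutive correctors form a window.

**Lemma 5.1.** *Let $\sigma=\lceil\nu/8\rceil-1$. There is a constant $C$ such that, for every large $K$, some coordinate $i$ has the following properties, where $E_k=2S_{\min\{k,K-\sigma\}}+CK$.*

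(a) *$a_K\le\phi_K+E_K$.*

(b) *If steps $k,\dots,k+w-1$ are correctors for $i$, with $w\le8$ and $k+w\le K$, then*
$$\phi_{j+1}\le2\phi_j-a_k+E_{k+w}\qquad(k\le j<k+w), \tag{11}$$
$$\min\{2\ell_t,\ell_j\}\le2a_k+E_{k+w}\qquad(k\le t<j<k+w). \tag{12}$$

**Proof.** Discard the at most $\sigma$ coordinates that satisfy (9) at time $K$. At most $7\sigma$ windows of the run end at one of the steps $K-\sigma,\dots,K-1$. For each of them, discard the exceptional coordinate of Lemma 4.2(a). Since $8\sigma<\nu$, some coordinate $i$ remains.

For $1\le k\le K$ we have
$$e_{i,k}\le2S_{\min\{k,K-\sigma\}}+O(K). \tag{13}$$
If $k\le K-\sigma$, this is Lemma 4.1 with $\sigma=0$. Otherwise it follows from $e_{i,k}\le e_{i,K}$ and the choice of $i$.

Since $F_K(x_i^0)\le g_K$, statement (a) follows from (8) and (13).

At a corrector $j$ in (b), relation (10) gives $|f_j''(x_i^j)|\asymp\alpha_j\asymp2^{a_k}$. Hence
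$$\log|G_j'/G_j|=a_k-\phi_j+\ell_j+O(1)$$
at $x_i^0$. Now (8) and (13) give (11), because $\phi_{j+1}=\phi_j+\ell_j$.

To prove (12), compare the run with the orbit $z_t,\dots,z_j$ of the window $(\alpha_t,\dots,\alpha_j)$. We have $|x_i^t-z_t|=O(\omega_t2^{-\ell_t})$. Since $f_t'(z_t)=0$, it follows that $|x_i^{t+1}-z_{t+1}|=O(\omega_t2^{-2\ell_t})$. The later maps have derivatives of absolute value at most 1 between the two orbits. Therefore
$$|\Gamma(\xi_i)|\le2^{-\ell_j}+O(2^{-2\ell_t}).$$
Apply Lemma 4.2(b) if $j<K-\sigma$, and Lemma 4.2(a) otherwise. Since $\omega_j\asymp2^{-a_k}$, we obtain (12) for $C$ large enough. □

**Lemma 5.2.** *In the situation of Lemma 5.1(b),*
$$\phi_{k+w}\le\kappa_w\phi_k+2^wE_{k+w},$$
*where $0<\kappa_w\le2^{(w+1)/2}$ for $1\le w\le7$, and $0<\kappa_8\le2^4$.*

**Proof.** Write $a=a_k\ge0$ and $E=E_{k+w}$. Iterating (11) gives
$$\phi_{k+w}\le2^w\phi_k-(2^w-1)a+2^wE. \tag{14}$$
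So we may take $\kappa_1=2$.

Let $t$ be the first of the $w$ steps with $2\ell_t>2a+E$, or the last step if there is none. Each step before $t$ has $\ell_j\le a+E/2$. Each step after $t$ has $\ell_j\le2a+E$, by (12). Using (11) at step $t$ only, we get
$$\phi_{k+w}\le2\phi_k+(2w-3)a+wE. \tag{15}$$

For $w\ge2$, take the convex combination of (14) and (15) that eliminates $a$. It gives the required inequality with
$$\kappa_w=\frac{(2w-1)2^w-2}{2^w+2w-4}\le2w-1 .$$
Thus $\kappa_2=2.5$, $\kappa_3=3.8$, $\kappa_4=5.5$, $\kappa_5<7.6$, $\kappa_6\le11$, $\kappa_7\le13$ and $\kappa_8\le15$. These values satisfy the stated bounds. □

**Theorem 5.3.** *For almost every $b>0$ and almost every interior starting point of (7), every convergent binary run satisfies*
$$a_K\le2000\sum_{j\le K-\nu/8}2^{(K-j)/2}\beta_j+O(K2^{K/2}). \tag{16}$$
*If its order is at least $\rho>\sqrt2$, then*
$$p\ge\frac{1-\sqrt2/\rho}{2000}\Big(\frac{\rho}{\sqrt2}\Big)^{\nu/8}.$$
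*In particular, order two requires $p\ge2^{\nu/16}/7000$.*

**Proof.** Fix a large $K$ and the coordinate given by Lemma 5.1. Split the steps $k_0,\dots,K-1$ into consecutive blocks. Each block consists either of at most seven correctors followed by one other step, or of eight correctors. A final incomplete block of at most seven correctors may remain.

A step that is not a corrector has $\ell_j\le\log(1/\delta)\le E_0$. Put $\phi^+=\max\{\phi,0\}$. By Lemma 5.2, a complete block from time $k$ to time $k'$ satisfies
$$\phi_{k'}^+\le2^{(k'-k)/2}\phi_k^++257E_{k'} .$$
The incomplete block satisfies the same bound with an extra factor $\sqrt2$. Together with Lemma 5.1(a), this yields
$$a_K\le400\sum_{k=0}^K2^{(K-k)/2}E_k+O(2^{K/2}).$$
The length $\beta_j$ occurs in $E_k$ only if $j<k$ and $j\le K-\lceil\nu/8\rceil$, and then with coefficient 2. Since $\sum_{k>j}2^{(K-k)/2}\le2.5\cdot2^{(K-j)/2}$, we obtain (16).

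For the second claim we may assume $p<\infty$. Take $p'>p$ and $\sqrt2<\rho'<\rho$, and put $\theta=\sqrt2/\rho'$. The sequence $a_k/\rho'^k$ is unbounded. Hence there are infinitely many $K$ such that $a_K\ge\rho'^K$ and $a_j\le a_K\rho'^{\,j-K}$ for all $j\le K$. Since $\beta_j\le p'a_j+O(1)$, inequality (16) gives, for these $K$,
$$a_K\le2000\,p'\,\frac{\theta^{\nu/8}}{1-\theta}\,a_K+o(a_K).$$
Divide by $a_K$ and let $K\to\infty$. Then let $p'\to p$ and $\rho'\to\rho$. □

## 6. Concluding remarks

Theorem 3.4 shows why it pays to settle for two-step convergence, as Tsuchiya and Monteiro do. At relative precision 1, their algorithm has order close to $(4/3)^{1/2}$ in every dimension. From almost every starting point, a one-step Q-superlinear run with the same precision has order at most $2^{1/\nu}$, which is smaller once $\nu\ge5$.

Both qualifications in that theorem are needed. Proposition 3.5 shows that no bound on the order holds without a bound on the precision. An exceptional set of starting points is also unavoidable: on a cube with equal costs, a run that starts on the diagonal behaves as if $\nu=1$.

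Unlike Theorem 3.4, Theorem 5.3 is not shown to be sharp. We do not know whether the threshold $\sqrt2$ can be lowered to Saigal's $2^{1/3}$ in this model, and we have not optimized the exponent $\nu/8$. Our bounds concern the ordinary AS direction and say nothing about modified directions such as those of [9].
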